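# Sublinear-Time Computation of the Subpath Kernel for Trees in Compact Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The subpath kernel compares two rooted labeled trees by counting their common vertical paths. Kimura and Kashima (2012) showed how to compute it in $O(n)$ time and $O(n)$ words, where $n$ is the total number of nodes. Trees with $\sigma$ possible labels occupy only $O(n\log\sigma)$ bits, however, so neither bound is forced by the size of the input. In this paper, we give a deterministic algorithm that works directly on this packed representation. For every fixed rational decay rate, it computes the kernel exactly in $O(n\min\{1,\log\sigma/\sqrt{\log n}\})$ time and $O(n\log\sigma/\log n)$ words. For a constant alphabet, this is $O(n/\sqrt{\log n})$ time in space proportional to the input. An arbitrary real decay rate is handled in the same space and $O(n\min\{1,(\log^2\sigma/\log n)^{1/3}\})$ time. The bounds hold for trees of any shape.

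## 1. Introduction

### 1.1. Kernels on structured data

Parse trees, XML documents and glycans are naturally described by labeled trees. A convolution kernel (Haussler, 1999) lets a learning algorithm work with such objects by counting the substructures that two of them share. Training compares each stored object with many others, so both the storage of an object and the cost of one comparison matter.

### 1.2. Kernels on unordered trees

Vishwanathan and Smola (2003) gave a linear-time kernel for unordered trees whose features are complete subtrees. Kimura et al. (2011) introduced the subpath kernel, whose features are vertical paths, and computed it in $O(n\log n)$ average time. Kimura and Kashima (2012) obtained $O(n)$ worst-case time with an enhanced suffix array (ESA) for trees. Shin and Ishikawa (2018) gave a corrected bottom-up linear-time algorithm and a top-down one suited to parallel execution. To our knowledge, $O(n)$ time and $O(n)$ words are the best published sequential bounds for this kernel.

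These bounds are optimal if every node occupies a machine word. With a small alphabet, one word can hold many nodes. For strings, this has led to $O(n\log\sigma/\sqrt{\log n})$-time algorithms for the Burrows–Wheeler transform (Kempa & Kociumaka, 2019) and the longest common substring (Charalampopoulos et al., 2021). Both sample positions with a *synchronizing set*.

### 1.3. Proposed methods

We bring this approach to the subpath kernel. Branching creates three obstacles.

First, a tree need not have a small synchronizing set. We therefore assign to each node an *anchor* at a prescribed minimum distance above it, and show that few anchors suffice. Second, the nodes served by an anchor no longer lie on a path. We divide them into small *tiles*, and count pairs of nodes by processing packed lists of tiles. Third, arbitrary subtrees can hang from every node of a long periodic path. We introduce a coordinate along such paths that reduces their contribution to three sums over pairs of tiles.

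The decomposition is used twice. A coarse scale gives the space bound, and a fine scale gives the time bound.

### 1.4. Contributions

The paper has three contributions:

1. We construct a sparse ESA for packed trees in $O(n\log\sigma/\log n)$ time, which is the time needed to read them (Section 3).
2. We compute the subpath kernel in space proportional to the packed input, and in $o(n)$ time whenever $\log\sigma=o(\sqrt{\log n})$. This is our main result (Section 4, Theorem 2).
3. We show that any further speedup would also speed up dictionary matching on packed strings (Section 5).

## 2. Subpath Kernel for Packed Trees

Let $T_1,T_2$ be rooted trees with $n$ nodes in total and labels in $\{0,\dots,\sigma-1\}$, where $2\le\sigma\le n^{O(1)}$. Siblings may have equal labels. Put $s=\lceil\log_2\sigma\rceil$ and $m=\lceil ns/\log_2 n\rceil$. Each tree is given by its balanced-parentheses sequence, for an arbitrary order of children, and by its labels in preorder. Both sequences are packed, so the input has $O(m)$ words. We name a node by the position of its opening parenthesis.

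For $0<\lambda\le1$, the subpath kernel is
$$K(T_1,T_2)=\sum_X\lambda^{|X|}\,\mathrm{num}(T_1,X)\,\mathrm{num}(T_2,X),$$
where $X$ ranges over nonempty strings and $\mathrm{num}(T,X)$ counts the downward paths of $T$ that spell $X$.

We use a word RAM with $\Theta(\log n)$-bit words. As in the earlier algorithms, a real number such as $\lambda^i$ counts as one word, and adding or multiplying two of them takes one step. Our algorithm never inspects a real number. For $\lambda=1$, all numbers are integers of $O(\log n)$ bits. We assume that $n$ exceeds a sufficiently large constant.

The *suffix* $S_u$ is the string of labels from node $u$ up to its root. Strings are indexed from 0, and $S[i..j)$ excludes position $j$. Let $\mathrm{lcp}(u,v)$ be the length of the longest common prefix of $S_u$ and $S_v$, and let $W(\ell)=\sum_{i=1}^{\ell}\lambda^i$. Grouping paths by their lower endpoints gives
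$$K(T_1,T_2)=\sum_{u\in T_1,\ v\in T_2}W(\mathrm{lcp}(u,v)).$$
For a set $V$ of nodes, define the polynomial
$$Z(V)=\sum_{u\in V\cap T_1,\ v\in V\cap T_2}z^{\mathrm{lcp}(u,v)}.$$
We represent a polynomial $f=\sum_\ell f_\ell z^\ell$ by the triple
$$\langle f\rangle=\Big(f(1),\ f(\lambda),\ \sum_\ell f_\ell W(\ell)\Big).$$
Triples add componentwise. Since $W(i+j)=W(i)+\lambda^iW(j)$, they multiply by the rule $(a,b,c)(a',b',c')=(aa',bb',ca'+bc')$. Two tables of size $O(\sqrt n)$ give $\langle z^k\rangle$ in constant time for every $k\le2n$. The kernel is the third component of $\langle Z(T_1\cup T_2)\rangle$.

We use the following published results.

**Fact 1** (Kimura & Kashima, 2012, Theorem 1; see also Ferragina et al., 2005). *For a tree with $k$ nodes and integer labels in $[0,k]$, the lexicographic order of the suffixes and the lcp values of adjacent suffixes can be computed in $O(k)$ time.*

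**Fact 2** (Kempa & Kociumaka, 2019, Definition 3.1 and Theorem 8.11). *Let $Q$ be a packed string of $N$ symbols of $s$ bits each, and let $1\le t\le(\log_2N)/(6s)$. A set of $O(N/t)$ synchronizing positions in $[0,N-2t]$ with the following properties can be computed deterministically in $O(N/t)$ time.*

- *Consistency: whether $i$ is synchronizing depends only on $Q[i..i+2t)$.*
- *Density: for $0\le i\le N-3t+1$, the interval $[i,i+t)$ contains no synchronizing position if and only if $Q[i..i+3t-1)$ has a period of at most $t/3$.*

Range-minimum and level-ancestor queries take constant time after linear preprocessing (Bender & Farach-Colton, 2000; 2004). Radix sort orders $k$ integers of $O(\log n)$ bits in $O(k+\sqrt n)$ time. By the periodicity lemma (Fine & Wilf, 1965), a string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. In particular, if a string has shortest period $p$, so does each of its substrings of length at least $2p$.

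Finally, suppose that every gap between consecutive elements of a list carries a number. The *Cartesian tree* splits the list at a gap with the smallest number and recurses on both sides. It can be built in linear time. The lowest common ancestor (lca) of two elements carries the smallest number between them.

## 3. Compact Data Structure for Unordered Trees

We first describe the decomposition into tiles, and then use it to construct a sparse ESA.

Let $t_1=\lfloor\varepsilon\log_2n/s\rfloor$. The constant $\varepsilon>0$ is chosen so that, for $t\le t_1$, every quantity of the form $2^{O(ts)}$ below is at most $\sqrt n$. We can then tabulate operations on $O(ts)$ bits in $O(\sqrt n)$ time.

### 3.1. Anchors and tiles

Fix a scale $3\le t\le t_1$. A *block* consists of at most $t$ consecutive parentheses of one tree, and its nodes are those opened in it. Its *stem* is the root path of nodes that are open just before the block. Its *context* is the string of the lowest $5t$ labels of the stem, read upward, or of all these labels if there are fewer. The *descriptor* of a block records its tree, its parentheses, the labels of its nodes, and its context. It has $O(ts)$ bits.

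A block opens at most $t$ nodes and closes at most $t$ nodes. For a node $u$ of the block, every ancestor at a distance in $[t,4t)$ therefore lies in the context. Thus the descriptor determines the first $4t$ symbols of $S_u$, or all of $S_u$ if it is shorter.

Suppose that we are given a list of $k$ blocks with their descriptors. Each entry has a bit mask that selects some of its nodes. Blocks may repeat, but the selected sets must be disjoint. Let $V$ be their union. Concatenate the contexts, pad the result to length $5tk+2^{6ts}$, and apply Fact 2. Let $\mathcal S$ be the set of length-$2t$ strings that start at synchronizing positions.

Each node $u\in V$ has one of three kinds, and a *key*.

- It is *synchronized* if $S_u$ has a substring $S_u[d..d+2t)\in\mathcal S$ with $t\le d<2t$. Let $d(u)$ be the least such $d$. The key is $S_u[0..d(u)+2t)$.
- Otherwise, it is *periodic* if $|S_u|\ge4t-1$. The key is $S_u[0..4t-1)$.
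- Otherwise, it is *shallow*. The key is $S_u\#$, where $\#$ is a new symbol.

Skipping the first $t$ positions is essential. Consider a long path labeled $a$ with a leaf labeled $b$ attached to every node. Density, if imposed on all suffixes, would exclude $a^{2t}$ and hence require $ba^{2t-1}$. Almost every leaf would be synchronizing.

Let $u$ be periodic. Its *window* $S_u[t..4t-1)$ occurs in a context, so its shortest period $p$ is at most $t/3$ by density. We define the following quantities.

- $\rho(u)$ is the least rotation of the first $p$ symbols of the window.
- $r(u)$ is the largest $r\le|S_u|$ such that $S_u[t..r)$ has period $p$.
- The occurrences of $\rho(u)$ in this stretch start at positions of $S_u$ in a single residue class modulo $p$. Let $y(u)$ be the least integer in this class with $y(u)\ge r(u)$, and put $\delta(u)=y(u)-r(u)\in[0,p)$.
- Write $y(u)=h(u)+d(u)$, where $t$ divides $h(u)$ and $t\le d(u)<2t$. We call $h(u)$ the *level* of $u$.

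In particular,
$$r(u)=h(u)+d(u)-\delta(u).\tag{1}$$

The *anchor* $a(u)$ of a non-shallow node is its ancestor at distance $d(u)$. If $u$ is periodic, the first $2t$ symbols of $S_{a(u)}$ lie in the window and have shortest period $p$. This period extends for $r(u)-d(u)$ symbols of $S_{a(u)}$, and the occurrences of $\rho(u)$ there start at positions congruent to $h(u)$ modulo $p$. Hence $\rho$, $h$ and $\delta$ depend only on the anchor.

**Lemma 1** *Let $u,v\in V$.*

*(a) If their keys differ, $\mathrm{lcp}(u,v)$ is the lcp of the keys. If their keys are equal, the nodes have the same kind. Shallow nodes with equal keys have equal suffixes.*

*(b) Suppose that the keys are equal, and that the nodes are synchronized or are periodic with $y(u)=y(v)$. Then $d(u)=d(v)$ and $\mathrm{lcp}(u,v)=d(u)+\mathrm{lcp}(a(u),a(v))$.*

*(c) Suppose that the keys are equal and the nodes are periodic. Then $y(u)<y(v)$ implies $r(u)<r(v)$, and $r(u)<r(v)$ implies $\mathrm{lcp}(u,v)=r(u)$.*

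**Proof.** The key of $u$ is a prefix of $S_u\#$, and the tests that determine its kind and length read only symbols of the key. If it is also a prefix of $S_v\#$, then $v$ has the same kind and key. Distinct keys therefore have a mismatch, which proves (a).

In (b), the equality $d(u)=d(v)$ follows from the definitions, and the common key covers the first $d(u)$ symbols.

In (c), the key determines $p$ and the residue class. If $y(u)<y(v)$, then $r(u)\le y(u)\le y(v)-p<r(v)$. If $r(u)<r(v)$, both suffixes continue the key periodically up to position $r(u)$. At that position, $S_v$ still follows the period, whereas $S_u$ ends or breaks it. ∎

A *tile* is a maximal set of selected nodes of one list entry that have the same kind and, unless they are shallow, the same anchor. Its *type* consists of the descriptor, the mask of its nodes, their kind, and, where defined, $\delta$ and the position of the anchor in the context. There are at most $U=2^{O(ts)}$ types. A type determines the key and the value $d(u)$ of each of its nodes.

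**Lemma 2** *There are $O(k+\sqrt n)$ tiles. Their types, anchors and levels can be computed in $O(k+\sqrt n)$ time, processing the blocks in list order, with the following queries: one ancestor query at distance below $2t$ per tile, and $O(1)$ queries for $r(u)$ per block.*

**Proof.** A list entry has at most one shallow tile. Distinct synchronized tiles correspond to distinct synchronizing positions in the concatenation, so there are $O(k+\sqrt n)$ of them.

The window of a periodic node extends to a maximal repetition in the context, of length at least $3t-1$ and period at most $t/3$. By the periodicity lemma, two such repetitions overlap in fewer than $2t/3$ positions. A context therefore contains $O(1)$ of them.

Consider the nodes whose windows lie in one repetition. Their periodic stretches end at the same stem node and have aligned occurrences of $\rho$. Thus $y(u)-|S_u|$ and $\delta(u)$ are common to them. The depths $|S_u|-d(u)$ of their anchors are then congruent modulo $t$, which allows at most five anchors in the context.

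Once $\mathcal S$ is known, a table indexed by descriptor and mask supplies one periodic node $u$ for each relevant repetition. We query $r(u)$ and compute $y(u)$ and $\delta(u)$. A second table, additionally indexed by these $O(1)$ pairs $(y(u)\bmod t,\delta(u))$, lists the tile types and maps nodes to tiles. The levels follow from $y(u)$ and depth differences within the block. ∎

### 3.2. Construction of a sparse ESA

The next theorem provides the two operations of an ESA that the kernel algorithm needs, without storing an entry for every node.

**Theorem 1** *After $O(m)$ time and space of preprocessing, we can compute in constant time $\mathrm{lcp}(u,v)$ for any two nodes and an $O(\log n)$-bit integer $\mathrm{ord}(u)$ for any node, such that*
$$\mathrm{ord}(u)\le\mathrm{ord}(v)\le\mathrm{ord}(w)\ \Longrightarrow\ \mathrm{lcp}(u,w)=\min\{\mathrm{lcp}(u,v),\mathrm{lcp}(v,w)\}.\tag{2}$$

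**Algorithm 1** Constructing the sparse ESA

1. Cut both trees into $O(m)$ blocks at scale $t=t_1$, and compute the descriptors.
2. Compute the tiles, with all nodes selected.
3. Build the ESA of the forest of anchors, in which the parent of $u$ is $a(u)$.

**Proof.** If $t_1<3$, then $n=O(m)$, and Fact 1 with range-minimum queries suffices. Assume that $t=t_1\ge3$.

*Step 1.* Scan the blocks while keeping the labels of the stem on a packed stack. The net effect of a block is to pop at most $t$ nodes and then push at most $t$ nodes, which takes constant time with tables. With one extra bit per stem node, mark the first node pushed by each block. Also keep a stack of the blocks that own stem nodes. The number of blocks to pop is the number of marks popped.

For every block, save its descriptor, its stem length, the marks in its context, and the top of the block stack at its start. When a block is pushed, link it to the block beneath it. Preprocess the resulting forest for level ancestors.

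We can now find the owner of any context node by counting the marks below it and making one level-ancestor query. Its depth identifies it among the unmatched opening parentheses of the owner. Hence depths, ancestors at distance $O(t)$, and the first $4t$ symbols of a suffix are available in constant time.

*Step 2.* Apply Lemma 2 to the blocks from left to right. To find $r(u)$, let $p$ be the period of $u$, and let $w$ be the ancestor at distance $t$. If $S_w$ ends or breaks period $p$ before completing $4t-1$ symbols, we obtain $r(u)$ by table lookup. Otherwise, $w$ is periodic with period $p$ by density and consistency, and $r(u)=t+r(w)$. The node $w$ lies in an earlier block, so its tile already gives $r(w)$ by (1).

*Step 3.* Let $\mu(u)=(\text{key of }u,\ r(u))$, with $r(u)=0$ for non-periodic nodes, and order these pairs lexicographically. Let
$$\mu^*(u)=\mu(u)\,\mu(a(u))\,\mu(a(a(u)))\cdots,$$
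ending at the first shallow node. By radix sorting, we remove duplicates among the $O(m)$ anchors and replace their labels $\mu$ by ranks. We add a dummy root to the anchor forest, apply Fact 1, and preprocess for range minima and level ancestors. Define $\mathrm{ord}(u)$ as $\mu(u)$ followed by the suffix-array rank of $a(u)$, or by 0 if $u$ is shallow.

*Queries.* If $\mu(u)\ne\mu(v)$, or both nodes are shallow, Lemma 1(a) or (c) gives $\mathrm{lcp}(u,v)$. Otherwise, Lemma 1(b) lets us replace $u,v$ by their anchors. For two anchors, the ESA gives the length $j$ of the common prefix of $\mu^*(u)$ and $\mu^*(v)$. If these sequences are equal, then $S_u=S_v$. If not, the $j$-th ancestors $u',v'$ in the anchor forest have $\mu(u')\ne\mu(v')$, and
$$\mathrm{lcp}(u,v)=|S_u|-|S_{u'}|+\mathrm{lcp}(u',v').$$

*Property (2).* The hypothesis implies $\mu^*(u)\le\mu^*(v)\le\mu^*(w)$. It suffices to show that $S_v$ begins with the longest common prefix of $S_u$ and $S_w$. We use induction on $|S_u|$.

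- If the keys of $u$ and $w$ differ, the key of $v$ lies between them and shares their common prefix. Lemma 1(a) applies.
- If the keys agree and $r(u)<r(w)$, then $v$ has the same key and $r(v)\ge r(u)$. All three suffixes share $r(u)=\mathrm{lcp}(u,w)$ symbols.
- Otherwise, $\mu(u)=\mu(v)=\mu(w)$. Either the nodes are shallow with equal suffixes, or we pass to their anchors by Lemma 1(b). ∎

## 4. Sublinear-time Algorithm for Computing the Subpath Kernel

The algorithm has three components.

1. Write $Z(V)$ as a sum over pairs of tiles.
2. Partition the tiles into small clusters, and sum the pairs from different clusters with type histograms.
3. Sum the pairs within each cluster by passes over packed lists.

### 4.1. From pairs of nodes to pairs of tiles

Consider the tiles of a set $V$ at any scale $3\le t\le t_1$. We divide them into *groups*. Synchronized tiles are grouped by the first $2t$ symbols of the suffix of their anchor, and periodic tiles by $(\rho,h)$. Each shallow tile is a group by itself. The periodic groups with the same $\rho$ form a *family*, and every other group is a family by itself.

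We build an ordered binary tree whose leaves are the tiles. Within a group, sort the tiles by $\mathrm{ord}$ of their anchors, and take the Cartesian tree of the lcp values of consecutive anchors. By (2), the lca of two tiles carries the lcp of their anchors. Join the groups $\Gamma_1,\Gamma_2,\dots$ of a family in increasing order of level, as $(\Gamma_1,(\Gamma_2,(\dots)))$. Join the families arbitrarily. For $k$ tiles, this takes $O(k+\sqrt n)$ time.

For a non-shallow node, put $\pi(u)=S_u[0..d(u))$. For tiles $x,x'$ from different input trees, we define four polynomials $M_i(x,x')$ as sums over pairs $u\in x$, $v\in x'$:

| | Pairs included | Term |
|---|---|---|
| $M_0$ | different keys, or both shallow | $z^{\mathrm{lcp}(u,v)}$ |
| $M_1$ | non-shallow, $\pi(u)=\pi(v)$ | $z^{d(u)}$ |
| $M_2$ | periodic, equal keys, $d(u)\ne d(v)$ | $z^{d(w)-\delta(w)}$, where $w\in\{u,v\}$ has the smaller $d$ |
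| $M_3$ | periodic, equal keys | $z^{d(u)-\delta(u)}$ |

For tiles from the same input tree, all four are zero. Each $M_i$ depends only on the two types, so its triples can be tabulated.

An internal node $g$ of the binary tree receives four weights:

- $\omega_0(g)=1$.
- $\omega_1(g)=z^\ell$ if $g$ lies in the Cartesian tree of a group and carries $\ell$.
- $\omega_2(g)=z^h$ if $g$ lies in the Cartesian tree of a periodic group of level $h$.
- $\omega_3(g)=z^h$ if $g$ joins a group of level $h$ to the higher levels of its family.

In all other cases, the weight is zero.

**Lemma 3** *If $x$ precedes $x'$ and $g$ is their lca, then*
$$Z(x\cup x')=\sum_{i=0}^3\omega_i(g)\,M_i(x,x').\tag{3}$$
*Moreover, $Z(V)$ is the sum of (3) over all pairs of tiles.*

**Proof.** A tile lies in one input tree, which gives the last statement. For (3), we must account for the non-shallow pairs with equal keys. The two nodes of such a pair always lie in one family.

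If they lie in different groups, then $h(u)<h(v)$, and hence $y(u)<y(v)$. By Lemma 1(c) and (1), these pairs contribute $\omega_3M_3$.

Within a group, the suffixes of all anchors share their first $2t$ symbols. For a periodic group, this holds because $\rho$ and $h$ determine those symbols. Thus $\pi(u)=\pi(v)$ implies that $S_u$ and $S_v$ share $d(u)+2t$ symbols. The keys are then equal, since a periodic key is determined by its first $3t$ symbols. Conversely, equal keys and $d(u)=d(v)$ imply $\pi(u)=\pi(v)$. By Lemma 1(b), these pairs contribute $\omega_1M_1$.

The remaining pairs are periodic, with equal levels and different values of $d$. By Lemma 1(c) and (1), they contribute $\omega_2M_2$. ∎

### 4.2. Pairs in different clusters

**Lemma 4** *Let the binary tree have $k$ leaves, and let $B\ge U^2$. In $O(k)$ time, we can partition the tiles into $O(1+k/B)$ clusters of at most $2B$ tiles, and sum (3) over the pairs that lie in different clusters.*

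**Proof.** If $k\le B$, use one cluster. Otherwise, call a node *heavy* if it has more than $B$ leaves, and *light* if not. There are $O(k/B)$ heavy nodes with zero or two heavy children. The leaves of a heavy node with no heavy child form a cluster.

The heavy nodes with exactly one heavy child form $O(k/B)$ maximal paths. Cut each path greedily into segments, ending a segment as soon as its attached light subtrees have more than $B$ leaves in total. The leaves of these subtrees form a cluster. This gives $O(k/B)$ clusters, each of size at most $2B$.

Compute the histogram of leaf types below the top of every segment and below every heavy node outside the paths. Bottom-up, this takes $O(k+Uk/B)$ time.

There are two cases for a pair from different clusters. In the first, its lca has two heavy children. All pairs with this lca are summed from two histograms in $O(U^2)$ time.

In the second, the lca lies on a segment. One tile $x$ belongs to the cluster of the segment. The other belongs to the set $H$ of leaves below the heavy child of the lowest node of the segment. In $O(U^2)$ time, we compute $\sum_{x'\in H}M_i(\alpha,x')$ and $\sum_{x'\in H}M_i(x',\alpha)$ for all types $\alpha$ and all $i$. A given $x$ lies on one side of $H$ and has the same lca with every member of $H$, so its contribution takes constant time.

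The total is $O(k+U^2k/B)=O(k)$. ∎

### 4.3. Pairs in the same cluster

We now use a fine scale $t=t_2\ge3$ and clusters of at most $2U^2$ tiles. Call a polynomial *small* if it has degree below $2t$ and nonnegative integer coefficients whose sum is at most $(2U^2t)^2$. We store small polynomials in $P$ bits, as follows.

- If $\lambda$ is rational with denominator $q\le\sigma^{O(1)}$, let $t_2=\lfloor\sqrt{\log_2n}/s\rfloor$. We store the three integers $q^{2t}\langle f\rangle$, so $P=\Theta(ts)$ suffices.
- For general $\lambda$, let $t_2=\lfloor(\log_2n/s^2)^{1/3}\rfloor$. We store all coefficients, so $P=\Theta(t^2s)$ suffices.

In both cases,
$$ts\cdot P=O(\log n),\qquad P=O(\log^{2/3}n).\tag{4}$$
Both codes support addition and multiplication by an integer. A table of size $2^{O(P)}=n^{o(1)}$ converts the code of $f$ to $\langle f\rangle$.

We describe the computation on a *tape machine*. It has a constant number of tapes and registers, with $O(P)$ bits per cell and register. In one step, it updates the registers and the scanned cells, using a function computable in $2^{O(P)}$ time, and moves each head by at most one cell. The next lemma is the classical tabulation argument of Hopcroft et al. (1975).

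**Lemma 5** *After $O(\sqrt n)$ preprocessing time, any run of $N$ steps can be simulated in $O(1+NP/\log n)$ time, plus constant time per input and output cell.*

**Proof.** Store the tapes in packed form. The next $\lfloor\gamma\log_2n/P\rfloor$ steps involve only the registers and the cells within that distance of the heads. For a small constant $\gamma$, these occupy at most $\frac13\log_2n$ bits. We tabulate the outcomes in $n^{1/3+o(1)}$ time. ∎

By (4), we may spend $O(ts)$ tape steps on a tile at the price of constant RAM time.

An *item* is an $O(ts)$-bit description of two functions $F$ and $G$ on binary strings of length $O(ts)$. The values of $F$ are small polynomials, and those of $G$ are nonnegative integers. A *feature* of the item is a string on which $F$ or $G$ is nonzero. The *size* of the item is the number of distinct prefixes of its features, where the empty string is always counted. For the items below, one machine step can evaluate $F$ and $G$ and test whether a string is a prefix of a feature. Every sum that we form counts nodes or pairs of nodes of one cluster, so it fits in a cell.

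**Lemma 6** *Consider a list of $2^{O(ts)}$ items. Suppose that its gaps have $O(ts)$-bit ranks, and that every interval of gaps has a unique smallest rank. For $i<j$, let $g(i,j)$ be the gap of smallest rank between items $i$ and $j$. A tape machine can compute, for every gap $g$,*
$$\Phi(g)=\sum_{i<j:\ g(i,j)=g}\ \sum_XF_i(X)\,G_j(X)$$
*in a number of steps linear in the total size of the items.*

**Proof.** Let $L_X$ be the sublist of items that have a feature beginning with $X$. For empty $X$, take the whole list. Between consecutive items $i,j$ of $L_X$, store the index and rank of $g(i,j)$, together with an accumulator. For any two items of $L_X$, their gap $g(i,j)$ is then the unique stored gap of smallest rank between them. We process $L_X$ in two stages.

First, we compute the terms for $X$ itself. For a stored gap $g$, consider the stretch of items to its left and the stretch to its right, each extending to the nearest stored gap of smaller rank or to the end of the list. The pairs with $g(i,j)=g$ are exactly those with one item in each stretch. Their contribution is the sum of $F_i(X)$ over the left stretch times the sum of $G_j(X)$ over the right stretch.

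One pass with a stack finds all left sums. At gap $g$, start with $F_i(X)$ for the preceding item. Pop all entries of larger rank, add their sums, and push the result with the rank of $g$. A reverse pass finds the right sums.

Second, we form $L_{X0}$ and $L_{X1}$. Each requires one pass that keeps the smallest gap seen since the last retained item. We process each nonempty sublist recursively. Its stored gaps form a subsequence of those of $L_X$, so a simultaneous pass adds its accumulators to those of $L_X$.

The lists on the current recursion path are stacked on one tape, and $X$ is kept in a register. Using scratch tapes, the work for $X$ takes $O(|L_X|)$ steps, apart from the recursive calls. Finally, $\sum_X|L_X|$ is the total size of the items. ∎

**Lemma 7** *For a cluster $I$ at scale $t_2$, the sum of (3) over the pairs within $I$ can be computed in $O(|I|+U^2)$ time.*

**Proof.** Since $\omega_0=1$, the terms with $M_0$ follow from the type histogram of $I$ in $O(|I|+U^2)$ time.

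For the other terms, we restrict all groups and families to $I$. Each computation below is run twice, and the results are added. In the first run, $F$ counts only nodes of $T_1$ and $G$ counts only nodes of $T_2$. In the second, the roles are exchanged. Every label is encoded in $s$ bits.

*Terms with $M_1$.* For each non-shallow group, list its tiles in order, and query the lcp values of consecutive anchors. The rank of a gap is its depth in the Cartesian tree of these values. By (2), the gap $g(i,j)$ carries the lcp of the two anchors.

Each tile is one item. A node $u$ has the reversal of $\pi(u)$ as its feature, where it adds $z^{d(u)}$ to $F$ and 1 to $G$. A prefix consisting of whole labels spells a path from just below the anchor to a node of the block or its context. There are at most $6t$ such nodes, so the item has size $O(ts)$. We apply Lemma 6, and multiply each $\Phi(g)$ by $z^\ell$, where $\ell$ is the lcp at $g$.

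*Keys of periodic nodes.* For a periodic node $u$ with period $p$, let $e(u)\le t$ be the least $e\ge0$ such that $S_u[e..4t-1)$ has period $p$. The *foot* of $u$ is its ancestor at distance $e(u)$, and its *twig* is the reversal of $S_u[0..e(u))$. The foot lies
$$c(u)=d(u)-e(u)\in[0,2t)$$
edges below the anchor. In the suffix of the foot, the copies of $\rho$ start at positions congruent to the *phase* $(h(u)+c(u))\bmod p$. Consequently, two nodes of one family have equal keys if and only if they have equal twigs and equal phases.

We also need a size bound. Within a tile, a nonempty prefix of a twig spells the path from just below a foot to some node $w$ of the block or its context. The node $w$ determines this foot: it is the parent of the first node, on the path from the anchor down to $w$, whose label differs from that of its $p$-th ancestor. Hence:

> (∗) A tile has at most $6t$ distinct pairs consisting of a value $c(u)$ and a nonempty prefix of the twig of $u$.

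In the two remaining computations, a node $u$ adds $z^{d(u)-\delta(u)}$ to $F$, or 1 to $G$, at its feature. An *$F$-item* has $G=0$, and a *$G$-item* has $F=0$. The ranks increase from left to right, so $g(i,j)$ is the gap just after item $i$.

*Terms with $M_3$.* For each periodic family, go through its levels in increasing order. For each level, first list a $G$-item for every tile, and then an $F$-item for every tile. The feature of a node is its phase, written in $\lceil\log_2t\rceil$ bits, followed by its twig. An item is described by the tile type, $h\bmod p$, and $O(1)$ further bits. The phases have $O(t)$ binary prefixes, so the item has size $O(ts)$ by (∗).

An $F$-item precedes exactly the $G$-items of higher levels. We apply Lemma 6, and multiply the output at the gap after each $F$-item by $z^h$, where $h$ is the level of that item.

*Terms with $M_2$.* Give the machine the types of the $k$ tiles of a periodic group of level $h$. For each residue $b\in[0,p)$, the machine itself writes a list. It goes through $c=b,b+p,\dots$ below $2t$. For each $c$, it writes a $G$-item for every tile and then an $F$-item for every tile, both restricted to the nodes with $c(u)=c$. The feature of a node is its twig.

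Over all residues, there are $4tk$ items, written in $O(tk)$ steps. By (∗), their total size is $O(tsk)$. A node $u$ in an $F$-item is paired with a node $v$ in a later $G$-item exactly when their twigs are equal, $c(u)\equiv c(v)\pmod p$, and $c(u)<c(v)$. This says precisely that their keys are equal and $d(u)<d(v)$. The machine applies Lemma 6 to each list, adds all outputs, and returns one small polynomial. We multiply it by $z^h$.

Every run uses $O(1)$ input and output cells per tile, and $O(ts)$ steps per tile. The multiplications by $z^\ell$ and $z^h$ are performed on triples, outside the machine. Lemma 5 and (4) give $O(|I|)$ time for these runs. ∎

### 4.4. The complete algorithm

Using the fine scale on the whole input would require $O(n/t_2)$ words. Algorithm 2 avoids this by first splitting the problem at the coarse scale.

**Algorithm 2** Computing the subpath kernel

1. Run Algorithm 1.
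2. Apply Lemma 4 to the tiles at scale $t_1$, with $B=\lceil\sqrt n\rceil$.
3. For the node set $V$ of each resulting cluster, one cluster at a time:
   - compute the tiles of $V$ at scale $t_2$;
   - apply Lemma 4 with $B=U^2$, where $U$ refers to scale $t_2$;
   - apply Lemma 7 to each of the new clusters.
4. Add all computed triples, and return the third component.

**Theorem 2** *Given two packed trees with $n$ nodes in total and $2\le\sigma\le n^{O(1)}$, the subpath kernel can be computed exactly and deterministically in $O(n\log\sigma/\log n)$ words of space. The running time is*
$$O\!\left(n\min\left\{1,\frac{\log\sigma}{\sqrt{\log n}}\right\}\right)$$
*if $\lambda$ is rational with denominator $\sigma^{O(1)}$, and in particular for every fixed rational $\lambda$. For an arbitrary real $\lambda$, it is*
$$O\!\left(n\min\left\{1,\left(\frac{\log^2\sigma}{\log n}\right)^{1/3}\right\}\right).$$
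*These bounds include the construction of all tables.*

**Proof.** Suppose first that $t_2\ge3$. Then $t_2\le t_1/2$ for large $n$. Steps 1 and 2 take $O(m)$ time and space. They leave $O(m/\sqrt n)$ clusters of $O(\sqrt n)$ tiles. By Lemma 3, it remains to add $Z(V)$ for the node set $V$ of each cluster.

Consider a cluster with $k$ tiles. Cut the block and the mask of each tile into pieces at scale $t_2$, which gives $O(kt_1/t_2)$ fine blocks. Since $t_1+5t_2\le5t_1$, their descriptors follow from the coarse descriptors by table lookup.

The queries of Lemma 2 take constant time with the structure of Theorem 1. Indeed, the ancestor queries are supported by Step 1 of its proof. For a node $u$ that is periodic at scale $t_2$ with period $p$, we have
$$r(u)=t_2+p+\mathrm{lcp}(w,w'),$$
where $w$ and $w'$ are its ancestors at distances $t_2$ and $t_2+p$.

Lemmas 2, 3, 4 and 7 now give $\langle Z(V)\rangle$ in $O(kt_1/t_2+\sqrt n)$ time. The additive $U^2$ in Lemma 7 is absorbed because $k'$ fine tiles form only $O(1+k'/U^2)$ clusters. Summing over the coarse clusters gives
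$$O(mt_1/t_2+m)=O(n/t_2),$$
which is the stated time for either choice of $t_2$. One coarse cluster needs $O(\sqrt n\log n)=O(m)$ words, and this space is reused.

If $t_2<3$, the stated time is $O(n)$. We then compute $Z(V)$ directly. Sort the nodes of $V$ by $\mathrm{ord}$, and build the Cartesian tree of adjacent lcp values. At each internal node, leaf counts give the number of pairs from different input trees that have this node as their lca. By (2), this yields $\langle Z(V)\rangle$ in $O(|V|+\sqrt n)$ time and space. If $t_1\ge3$, we use this procedure in Step 3, for a total of $O(n)$ time and $O(m)$ space. If $t_1<3$, then $n=O(m)$, and we apply it to all nodes at once. ∎

## 5. Relation to Dictionary Matching

In *dictionary matching*, we are given a packed binary text of length $N$ and $\lfloor N/\log_2N\rfloor$ binary patterns of length $\ell=2\lfloor\log_2N\rfloor$. The task is to decide whether some pattern occurs in the text. Kempa and Kociumaka (2025) report an $O(N/\sqrt{\log N})$ bound for this problem and use it as the basis of a hardness hierarchy. The following reduction shows that improving the first bound of Theorem 2 for constant alphabets would improve that bound as well. It is not an unconditional lower bound.

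**Theorem 3** *Dictionary matching reduces in $O(N/\log N)$ time to four evaluations of the subpath kernel, with $\lambda=1$ and $\sigma=3$, on packed trees with $O(N)$ nodes.*

**Proof.** Let $T$ be a path that spells the text. For $i,j\in\{0,1\}$, delete the first $i$ and the last $j$ symbols of every pattern. Attach the resulting paths to a root labeled 2, and call this tree $D_{ij}$. All five trees can be written in packed form in $O(N/\log N)$ time. Consider
$$K(T,D_{00})-K(T,D_{10})-K(T,D_{01})+K(T,D_{11}).$$
Paths through the new roots contribute nothing. An interval of a pattern has total coefficient 1 if it contains both ends of the pattern, and 0 otherwise. The expression therefore equals the total number of occurrences of the patterns in the text. ∎

## 6. Related Work

The closest work is that of Kimura and Kashima (2012) and Shin and Ishikawa (2018). We use the former's suffix-based formulation and their ESA construction, which builds on Kärkkäinen and Sanders (2003) and Ferragina et al. (2005). The direct procedure at the end of the proof of Theorem 2 is essentially their bottom-up traversal. Constant-time lcp queries on upward paths were already available with $O(n)$ words; see Bille et al. (2015), who also study downward paths. For strings, Belazzougui and Cunial (2015) compute many kernels in compact space, with running time at least linear in the length.

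Synchronizing sets are due to Kempa and Kociumaka (2019). Our keys, our separate treatment of periodic stretches, and the labels $\mu$ adapt their constructions for strings. Splitting packed lists one bit at a time is the technique behind fast inversion counting (Chan & Pătraşcu, 2010) and fast wavelet-tree construction (Babenko et al., 2015; Munro et al., 2016). Charalampopoulos et al. (2021) carry lcp information through such a recursion to find a longest common substring, and Lemma 6 is a counting counterpart of this idea. The partition in Lemma 4 is a standard tree clustering in the style of Frederickson (1985).

The ingredients introduced here are the tile decomposition of a branching tree, the identity (3), the treatment of subtrees attached to periodic paths, and the use of the same reduction at two scales.

## 7. Conclusion

We showed that the subpath kernel of two packed trees can be computed without spending constant time on every node. For a constant alphabet and a fixed rational decay rate, the time falls from $O(n)$ to $O(n/\sqrt{\log n})$, and the space from $O(n)$ to $O(n/\log n)$ words. For every polynomial-size alphabet, the space is proportional to the input and the time is at most linear. These results are asymptotic, and we have not implemented the algorithm. Two questions remain: whether the faster bound holds for every real decay rate, and whether tiles can also accelerate prediction with many support vectors.
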